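\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\def\dref#1{(\ref{#1})}
\def\cL{\mathcal{L}}
\def\cF{\mathcal{F}}
\def\cR{\mathcal{R}}
\def\cU{\mathcal{U}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}
\def\Sgn{\mathrm{Sgn}}
\begin{document}

\begin{center}
{\Large\bf Containment Control of Linear Multi-Agent Systems on Fixed Directed Graphs with Continuous Inputs and a Prescribed Network-Independent Ultimate Error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm

{\noindent\small{\bf Abstract}:
This paper studies containment control of identical stabilizable linear agents whose leaders are driven by unknown bounded inputs. The graph is fixed and directed, and every follower is reachable from some leader. For any prescribed $\eps>0$, we construct a time-invariant adaptive controller under which the ultimate containment error of every follower is at most $\eps$, whatever the number of agents, the graph, and the bounds on the leaders' inputs. The adaptive gains converge, and the control inputs are bounded and uniformly continuous, although a sign function acts inside the controller. A follower uses only the weighted sum of its relative states and the total weight of its own links from leaders. If the leaders' inputs are also Lipschitz, then $\eps=0$ is achieved and this weight is not needed. We prove that no finite-dimensional, time-invariant, locally Lipschitz controller with the same information and bounded states gives a bound that is uniform over networks and leader inputs. Such a controller does exist once neighbors exchange one scalar. The designs extend to detectable agents that run local observers and share their estimates. Transients and limiting gains may depend on the network.}

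\vskip 0.6cm

\section{Introduction}

In cooperative control, a group of agents must reach a collective goal through interactions between neighbors. With one leader, the usual goal is to track that leader. With several leaders it is containment: the followers should approach the convex hull of the leaders' states \cite{ji}. The hull often represents a safe region, so the distance of a follower from it is the quantity that a designer needs to specify. Containment was studied for integrators in \cite{ji,cao} and for Lagrangian agents in \cite{mei}.

General linear agents whose leaders have bounded inputs were treated by Li, Duan, Ren, and Feng \cite{source}. Their Theorem 3 gives a continuous adaptive controller whose design needs no global information. If the followers form an undirected graph, the containment error and the gains are uniformly ultimately bounded. The residual set, however, depends on the number of followers, the smallest eigenvalue of the grounded Laplacian, and the leaders' input bounds. These global quantities are therefore needed again as soon as a given accuracy is required.

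Later work has treated directed graphs. Fully distributed protocols were obtained for a leader with zero input in \cite{liwen} and for several leaders with bounded inputs in \cite{iet}. For one leader with a bounded input, \cite{lv} obtains asymptotic tracking with discontinuous inputs and ultimate boundedness with continuous ones. The continuous protocol of \cite{nema} achieves asymptotic containment of communicated command signals for bounded leader trajectories, with a residual in the physical outputs. That paper also reviews designs that recover asymptotic convergence through a vanishing boundary layer. Higher-order sliding-mode estimators for several leaders with symmetric coupling appear in \cite{aldana}.

The results closest to our aim are those of Nojavanzadeh, Liu, Saberi, and Stoorvogel \cite{delta1} and their extension \cite{delta2}. There, adaptive laws with dead zones keep the weighted sum of each agent's relative states or outputs below a prescribed level $\delta$, on any graph and for any bound on the disturbances. This controls the local disagreement. With $M$ followers, the same level is compatible with a containment error of $\delta M(M+1)/2$ on an undirected path and of $\delta(2^M-1)$ on a directed graph (Section 6). Obstacles to size-independent performance are known in related settings \cite{bamieh,farnam}.

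In this paper, we prescribe the ultimate containment error itself. Relative to the works above, there are three contributions. First, for every stabilizable agent model and every $\eps>0$, one controller guarantees an ultimate error of at most $\eps$ for all bounded leader inputs, on every fixed directed graph in which each follower is reachable from a leader (Theorem 2). Its gains converge, its inputs are uniformly continuous, and no controller states are communicated. It needs one local datum that is not used in \cite{source}, namely the total weight of the follower's links from leaders. For the unit weights of \cite{source}, one bit suffices. Second, if the leaders' inputs are bounded and Lipschitz, the controller with $\eps=0$ gives exact asymptotic containment from the measurements of \cite{source} alone (Theorem 3). Third, we show that the restrictions are needed (Theorem 1). For merely bounded leader inputs and uniformly continuous follower inputs, $\eps=0$ is impossible, and on weighted graphs the local datum cannot be dropped. Moreover, time-invariant, locally Lipschitz controllers with bounded finite-dimensional states and the same information have no bound that is uniform over networks and leader inputs. This last obstruction disappears when neighbors exchange one scalar (Theorem 4). To our knowledge, Theorems 2 and 4 are the first to give such a bound with convergent gains and uniformly continuous inputs.

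Section 2 collects preliminaries. Section 3 states the problem and proves the impossibility results. State feedback and output feedback controllers are designed in Sections 4 and 5. Section 6 contains examples, and Section 7 concludes the paper.

\section{Mathematical Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the Kronecker product, $\mathbf 1$ for the vector of ones, and $[s]_+=\max\{s,0\}$. Inequalities between vectors are entrywise, and those between symmetric matrices refer to definiteness. The set $\Sgn(s)$ is $\{\mathrm{sgn}\,s\}$ for $s\neq0$ and $[-1,1]$ for $s=0$. Scalar functions act on vectors componentwise. The spaces $L^1$ and $L^2$ are taken on $[0,\infty)$, and a Lipschitz signal is Lipschitz on all of $[0,\infty)$. Relations involving derivatives hold almost everywhere. We use Barbalat's lemma \cite{khalil}: a function with a finite limit and a uniformly continuous derivative has a derivative that tends to zero.

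\subsection{Graph Theory}

A weighted directed graph on $\{1,\cdots,N\}$ is given by numbers $a_{ij}\geq0$ with $a_{ii}=0$. If $a_{ij}>0$, there is an edge from $j$ to $i$, and $j$ is a neighbor of $i$. The Laplacian $\cL$ has entries $\cL_{ii}=\sum_ja_{ij}$ and $\cL_{ij}=-a_{ij}$ for $i\ne j$. The followers are $\cF=\{1,\cdots,M\}$. The leaders $\cR=\{M+1,\cdots,N\}$ have no neighbors, so
$$\cL=\begin{bmatrix}\cL_1&\cL_2\\0&0\end{bmatrix},\qquad \cL_1\in\mathbf R^{M\times M}.$$

{\bf Assumption 1}. The graph is fixed, and every follower can be reached from some leader along a directed path.

{\bf Lemma 1} (\cite{mei}; \cite[Chapter 6]{berman}). Under Assumption 1, $\cL_1$ is a nonsingular $M$-matrix. Its eigenvalues have positive real parts, the entries of $\cL_1^{-1}$ are nonnegative, and there is $G=\mathrm{diag}(g_1,\cdots,g_M)>0$ with
\begin{equation}\label{G}
G\cL_1+\cL_1^TG\geq2I.
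\end{equation}
The matrix $W=-\cL_1^{-1}\cL_2$ has nonnegative entries and unit row sums.

Inequality \dref{G} passes to principal submatrices, so every principal submatrix of $\cL_1$ is invertible. Let $b_i=\sum_{j\in\cR}a_{ij}$ and $b=[b_1,\cdots,b_M]^T$. Since the rows of $\cL$ sum to zero,
\begin{equation}\label{b}
\cL_1^{-1}b=\mathbf 1.
\end{equation}

\section{Problem Formulation and Limitations}

The agents obey
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\cdots,N,
\end{equation}
with $x_i\in\mathbf R^n$ and $u_i\in\mathbf R^p$. Throughout, $(A,B)$ is stabilizable and $B\ne0$. After removing redundant input directions, we may assume that $B$ has full column rank.

{\bf Assumption 2}. The leaders' inputs are measurable and bounded. No bound is known to the followers.

Stack the followers' states and inputs into $x_f,u_f$, and those of the leaders into $x_l,u_l$. As in \cite{source}, the containment error is
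$$\xi=[\xi_1^T,\cdots,\xi_M^T]^T=x_f-(W\otimes I_n)x_l.$$
By Lemma 1, the distance from $x_i$ to the convex hull of the leaders' states is at most $\|\xi_i\|$. Follower $i$ measures
$$\zeta_i=\sum_{j=1}^Na_{ij}(x_i-x_j),$$
and the stacked measurements satisfy $\zeta=(\cL_1\otimes I_n)\xi$. We say that a controller has {\it accuracy} $\eps$ if every closed-loop solution extends to $[0,\infty)$ and satisfies
$$\limsup_{t\to\infty}\|\xi_i(t)\|\leq\eps,\qquad i\in\cF.$$
Our objective is a single controller with accuracy $\eps$ for all $N$ and all graphs and inputs satisfying Assumptions 1 and 2.

{\bf Lemma 2}. Let Assumption 1 hold, and let $\eps^*\in\mathbf R^M$ satisfy $\cL_1^{-1}\eps^*\leq\eps\mathbf 1$. If $\limsup\|\zeta_i\|\leq\eps_i^*$ for all $i\in\cF$, then $\limsup\|\xi_i\|\leq\eps$ for all $i\in\cF$.

{\bf Proof.} The entries of $\cL_1^{-1}$ are nonnegative, so $\|\xi_i\|\leq\sum_j(\cL_1^{-1})_{ij}\|\zeta_j\|$. \hfill$\blacksquare$

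We first examine what cannot be achieved. Consider controllers of the form
\begin{equation}\label{lip}
\dot\pi_i=F(\pi_i,\zeta_i,b_i),\qquad u_i=H(\pi_i,\zeta_i,b_i),\qquad \pi_i(0)=\pi^0(b_i),
\end{equation}
where $\pi_i$ has any finite dimension and $F,H$ are locally Lipschitz in $(\pi_i,\zeta_i)$. The adaptive controller of \cite{source} has this form when the followers use common parameters and initial gains.

{\bf Theorem 1}. Let $\eps\geq0$ be arbitrary.

i) For one follower and one leader, there is a bounded leader input for which no uniformly continuous follower input gives $\xi\to0$.

ii) No controller that generates $u_i$ from the signal $\zeta_i$ alone has accuracy $\eps$, with bounded and uniformly continuous follower inputs, for all weighted graphs and leader inputs satisfying Assumptions 1 and 2.

iii) No controller \dref{lip} has accuracy $\eps$, with bounded states $\pi_i$, for all graphs satisfying Assumption 1 and all bounded Lipschitz leader inputs. This remains true for graphs with one leader, unit weights, and an undirected follower subgraph.

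{\bf Proof.} i) Let agent 2 be the leader and take $u_2(t)=(-1)^{\lfloor t\rfloor}\nu$ with $\nu\neq0$. Suppose that $\xi=x_1-x_2\to0$, and fix $\tau\in(0,1)$. Then
$$B\int_t^{t+\tau}(u_1-u_2)=\xi(t+\tau)-\xi(t)-A\int_t^{t+\tau}\xi\to0.$$
Hence the averages of $u_1$ over $[2m,2m+\tau]$ and $[2m-\tau,2m]$ tend to $\nu$ and $-\nu$ as the integer $m$ tends to infinity. Thus $\sup_t\|u_1(t+\tau)-u_1(t)\|\geq2\|\nu\|$ for every $\tau\in(0,1)$, and $u_1$ is not uniformly continuous.

ii) Apply such a controller in the situation of i), with $a_{12}=1$. Then $\zeta_1=x_1-x_2$ does not tend to zero. Now change the weight to $a>0$ and the leader's trajectory to $x_1-\zeta_1/a$. This trajectory solves \dref{agent} with the bounded input $u_1-(u_1-u_2)/a$. The follower's measurement is unchanged, so its old trajectory is again a closed-loop response. The new containment error is $\zeta_1/a$, which violates accuracy $\eps$ for small $a$.

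iii) Suppose that such a controller exists. Let $\mathcal G_D$ be the graph with unit weights in which follower 1 has the leader $\ell$ as a neighbor and is joined in both directions to $D$ further followers. Then $b_1=1$ and the other $b_i$ vanish, for every $D$. All agents start at the origin.

We claim that $\zeta_2=x_2-x_1\to0$ on $\mathcal G_1$ for every bounded Lipschitz $u_\ell$. Along the solution on $\mathcal G_1$, the signals $\pi_i,\zeta_i$ are bounded. So are $u_i,\dot\pi_i,\dot\zeta_i$, and therefore $u_1,u_2$ are Lipschitz. On $\mathcal G_D$, give follower 1 the trajectory $(x_1,\pi_1)$, every other follower the trajectory $(x_2,\pi_2)$, and the leader the trajectory
$$x_\ell'=x_\ell+(D-1)(x_1-x_2).$$
The leader's input $u_\ell+(D-1)(u_1-u_2)$ is bounded and Lipschitz. All measurements are unchanged, because
$$(x_1-x_\ell')+D(x_1-x_2)=(x_1-x_\ell)+(x_1-x_2).$$
We have thus obtained a closed-loop solution on $\mathcal G_D$. Accuracy on both graphs gives
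$$(D-1)\limsup\|\zeta_2\|\leq\limsup\|x_1-x_\ell'\|+\limsup\|x_1-x_\ell\|\leq2\eps.$$
Letting $D\to\infty$ proves the claim.

Next we construct a leader input on $\mathcal G_1$. Since $B\neq0$, there is a smooth $u^*$ with support in $(0,1)$ such that $\|\int_0^1e^{A(1-t)}Bu^*(t)dt\|=\eps+1$. Suppose that $u_\ell$ has been chosen on $[0,m]$. The solution on $[0,m]$ is unique, and it exists because the extension of this input by zero is admissible. Let $\bar\pi$ solve $\dot{\bar\pi}=F(\bar\pi,0,0)$ with $\bar\pi(m)=\pi_2(m)$, and set
$$\bar x_m=e^Ax_2(m)+\int_m^{m+1}e^{A(m+1-t)}BH(\bar\pi(t),0,0)\,dt.$$
If $\bar\pi$ does not exist on all of $[m,m+1]$, set $\bar x_m=0$. The two choices $u_\ell(t)=\pm u^*(t-m)$ on $[m,m+1]$ give values of $x_\ell(m+1)$ that are $2(\eps+1)$ apart. Select one with
\begin{equation}\label{escape}
\|x_\ell(m+1)-\bar x_m\|\geq\eps+1.
\end{equation}

The resulting input is bounded and Lipschitz. Hence $\pi_2$ is bounded and $\zeta_2\to0$. Let $\Lambda$ be a Lipschitz constant of $F(\cdot,\cdot,0)$ and $H(\cdot,\cdot,0)$ for $\|\pi\|\leq\sup\|\pi_2\|+1$ and $\|\zeta\|\le\sup\|\zeta_2\|$. As long as $\|\bar\pi-\pi_2\|\leq1$ on $[m,m+1]$, Gronwall's inequality gives
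$$\|\bar\pi-\pi_2\|\leq\Lambda e^{\Lambda}\sup_{t\geq m}\|\zeta_2(t)\|.$$
For large $m$, therefore, $\bar\pi$ exists on $[m,m+1]$, and $H(\bar\pi,0,0)-u_2$ tends to zero uniformly on these intervals. Thus $x_2(m+1)-\bar x_m\to0$. By \dref{escape}, $\limsup\|x_2-x_\ell\|\geq\eps+1$, a contradiction. \hfill$\blacksquare$

{\bf Remark 1}. Part i) applies to every exact design, including those with a vanishing boundary layer: for some bounded leader input, the follower's input is not uniformly continuous. Part iii) concerns a bound that is uniform over both the network and the leaders' inputs. Its proof also suggests a design, since it shows that some followers must drive their local disagreement exactly to zero.

\section{State Feedback Containment Controllers with Continuous Inputs}

\subsection{A Family of Adaptive Controllers}

Since $(A,B)$ is stabilizable, there is $P>0$ such that \cite{li2010}
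\begin{equation}\label{lmi}
AP+PA^T-2BB^T<0.
\end{equation}
Let $Q=P^{-1}$ and $K=(B^TQB)^{-1}B^TQ$, so that $KB=I$. For $\theta\in\{0,1\}$ and $s\in\mathbf R$, define
$$\psi_\theta(s)=\theta|s|^{1/2}\mathrm{sgn}\,s+s+s^3,\qquad
\Psi_\theta(s)=\int_0^s\psi_\theta=\tfrac23\theta|s|^{3/2}+\tfrac12s^2+\tfrac14s^4.$$
All our controllers have the form
\begin{equation}\label{ctrl}
\begin{aligned}
u_i&=-d_i\psi_{\theta_i}(K\zeta_i)+w_i,\\
\dot w_i&\in-w_i-\theta_id_i\,\Sgn(K\zeta_i),\\
\dot d_i&=\min\{1,[\|\zeta_i\|-\eps_i]_+\},\qquad i\in\cF,
\end{aligned}
\end{equation}
where $d_i(0)\geq1$ and $w_i(0)\in\mathbf R^p$ are arbitrary. The modes $\theta_i\in\{0,1\}$ and thresholds $\eps_i$ will be chosen later. The input $u_i$ is a continuous function of $(\zeta_i,w_i,d_i)$.

The measurements obey
\begin{equation}\label{net}
\dot\zeta_i=A\zeta_i+B\sum_{j=1}^N\cL_{ij}u_j+\delta_i(t),\qquad i\in\cF,
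\end{equation}
with $\delta_i=0$. For use in Section 5, we allow any continuous, exponentially decaying $\delta_i$. A solution of \dref{ctrl}--\dref{net} is a locally absolutely continuous function satisfying these relations almost everywhere. The right-hand side is locally bounded, measurable in time, and upper semicontinuous in the state, with compact convex values. Hence solutions exist and can be continued as long as they remain bounded \cite{filippov}. Our statements hold for every solution.

The analysis uses the continuously differentiable function
$$U(s,w,d)=d\Psi_1(s)-sw+|w|^3/d^2,\qquad s,w\in\mathbf R,\quad d\geq1.$$

{\bf Lemma 3}. Put $\eta=\psi_1(s)$, $v=w/d$, and $\phi=d(\eta-v)$. Then
\begin{equation}\label{Ubound}
\tfrac13d\Psi_1(s)\leq U\leq(2+|v|)\,d\,(\eta^2+v^2).
\end{equation}
If $s,w,d$ are locally absolutely continuous, $0\leq\dot d\leq1$, and $\dot w=-w-d\varsigma+\mu$ with $\varsigma\in\Sgn(s)$, then
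\begin{equation}\label{Udot}
\dot U\leq\phi\dot s+\frac4d\phi^2-\Big(\frac d3-1-3|\mu|\Big)(\eta^2+v^2).
\end{equation}

{\bf Proof.} From $|\eta|\geq|s|^{1/2}+|s|$ and the monotonicity of $\psi_1$,
$$|s|\leq|\eta|,\qquad |s|\leq\eta^2,\qquad 4|s|^{3/2}\leq\eta^2,\qquad \Psi_1(s)\leq s\eta\leq\eta^2.$$
Young's inequality gives
\begin{equation}\label{young}
|sv|\leq\tfrac49|s|^{3/2}+\tfrac34|v|^3.
\end{equation}
Since $U=d(\Psi_1(s)-sv+|v|^3)$, these estimates imply \dref{Ubound}.

The partial derivatives of $U$ are $U_s=\phi$, $U_w=-s+3v|v|$, and $U_d=\Psi_1(s)-2|v|^3$. Therefore
$$U_d\dot d\leq\eta^2,\qquad |U_w\mu|\leq3|\mu|(\eta^2+v^2),\qquad -wU_w=d(sv-3|v|^3)\leq\tfrac19d\eta^2,$$
where the last bound uses \dref{young}. The remaining term is $-d\varsigma U_w=d(|s|-3\varsigma v|v|)$. As $|s|\le\eta^2$, it suffices to prove
\begin{equation}\label{quad}
\eta^2-3\varsigma v|v|\leq-\tfrac12(\eta^2+v^2)+4(\eta-v)^2.
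\end{equation}
If $\eta v>0$, then $\varsigma v|v|=v^2$. The right side minus the left side is then $\frac52\eta^2-8\eta v+\frac{13}2v^2$, which is nonnegative because $64<65$. If $\eta v\leq0$, the left side is at most $\eta^2+3v^2$ and the right side is at least $\frac72(\eta^2+v^2)$. So \dref{quad} holds, and adding the estimates gives \dref{Udot}. \hfill$\blacksquare$

The next proposition allows followers in the two modes to be connected in any way.

{\bf Proposition 1}. Let Assumptions 1 and 2 hold. Suppose that each follower $i$ satisfies one of the following conditions:

a) $\theta_i=0$, and $\eps_i(t)$ is continuous and tends to a finite limit $\eps_i^*>0$;

b) $\theta_i=1$, $\eps_i(t)\equiv\eps_i^*=0$, and every leader that is a neighbor of $i$ has a Lipschitz input.

\noindent Then every maximal solution of \dref{ctrl}--\dref{net} is defined and bounded on $[0,\infty)$. Each $d_i$ converges, and $\limsup\|\zeta_i\|\leq\eps_i^*$. Each follower input is bounded and H\"older continuous with exponent $1/2$ on $[0,\infty)$, and it is Lipschitz if $\theta_i=0$.

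{\bf Proof.} Fix a solution with maximal interval $[0,T)$. The letter $c$ denotes positive constants that may depend on the network and the solution, but not on time.

{\it Step 1: a dissipation inequality.} Let $\sigma_i=K\zeta_i$, $z_i=\zeta_i-B\sigma_i$, and $Z_i=z_i^TQz_i$. Then $B^TQz_i=0$, and
\begin{equation}\label{sig}
\dot\sigma_i=\sum_{j=1}^N\cL_{ij}u_j+f_i,\qquad \dot z_i=(I-BK)(A\zeta_i+\delta_i),
\end{equation}
where $f_i=K(A\zeta_i+\delta_i)$. By \dref{lmi}, there is $\alpha>0$ such that
\begin{equation}\label{Z}
\begin{aligned}
\dot Z_i&=z_i^T(QA+A^TQ-2QBB^TQ)z_i+2z_i^TQ(AB\sigma_i+\delta_i)\\
&\leq-\alpha\|z_i\|^2+c\|z_i\|(\|\sigma_i\|+\|\delta_i\|).
\end{aligned}
\end{equation}
The comparison lemma applied to $\sqrt{Z_i}$ yields, for some $\beta>0$,
$$\|z_i(t)\|\leq ce^{-\beta t}+c\int_0^te^{-\beta(t-\tau)}(\|\sigma_i(\tau)\|+\|\delta_i(\tau)\|)\,d\tau.$$
Consequently, if $T=\infty$,
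\begin{equation}\label{minphase}
\sigma_i\to0\ \Longrightarrow\ \zeta_i\to0,\qquad\quad \sigma_i\in L^1\ \Longrightarrow\ \zeta_i\in L^1.
\end{equation}

Suppose that, for a set $\cS\subseteq\cF$ and some signals $\phi_i,r_i$,
\begin{equation}\label{form}
\dot\sigma_i=-\sum_{j\in\cS}\cL_{ij}\phi_j+f_i+r_i,\qquad i\in\cS.
\end{equation}
By \dref{G}, $\sum_{i,j\in\cS}g_i\cL_{ij}\phi_i^T\phi_j\geq\sum_{i\in\cS}\|\phi_i\|^2$. Also,
$$g_i\phi_i^T(f_i+r_i)\leq\tfrac12\|\phi_i\|^2+c(\|\sigma_i\|^2+\|z_i\|^2+\|\delta_i\|^2+\|r_i\|^2),$$
and \dref{Z} gives $\dot Z_i\leq-\frac\alpha2\|z_i\|^2+c(\|\sigma_i\|^2+\|\delta_i\|^2)$. Choosing first $\rho>0$ and then $c_0>0$ large enough, we obtain
\begin{equation}\label{diss}
\sum_{i\in\cS}(g_i\phi_i^T\dot\sigma_i+\rho\dot Z_i)\leq
\sum_{i\in\cS}\Big[-\tfrac12\|\phi_i\|^2-\|z_i\|^2+c_0(\|\sigma_i\|^2+\|\delta_i\|^2+\|r_i\|^2)\Big].
\end{equation}

{\it Step 2: boundedness of $\zeta$ and of the gains with $\theta_i=0$.} Each $d_i$ is nondecreasing, with $1\leq d_i(t)\leq d_i(0)+t$. By variation of constants, the components of $w_i$ satisfy
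$$|w_{ik}(t)|\leq|w_{ik}(0)|+\theta_id_i(t).$$
In particular, $w_i/d_i$ is bounded. Define
$$\cU=\{i\in\cF:\ \theta_i=1\text{ and }d_i\text{ is unbounded on }[0,T)\}.$$
This set is empty if $T<\infty$, and $w_i$ is bounded for $i\in\cF\setminus\cU$. Let $\eta_i=\psi_{\theta_i}(\sigma_i)$, and set
$$\begin{aligned}
v_i&=w_i/d_i,& U_i&=\textstyle\sum_{k=1}^pU(\sigma_{ik},w_{ik},d_i),&& i\in\cU,\\
v_i&=0,& U_i&=\textstyle d_i\sum_{k=1}^p\Psi_{\theta_i}(\sigma_{ik}),&& i\in\cF\setminus\cU.
\end{aligned}$$
Put $\phi_i=d_i(\eta_i-v_i)$ and $E_i=\|\eta_i\|^2+\|v_i\|^2$. From \dref{Ubound}, the boundedness of $v_i$, and $\frac12s^2\leq\Psi_\theta(s)\leq\psi_\theta(s)^2$, we have
\begin{equation}\label{Ui}
\tfrac16d_i\|\sigma_i\|^2\leq U_i\leq c\,d_iE_i.
\end{equation}
Equation \dref{form} holds with $\cS=\cF$ and the bounded signals
$$r_i=\sum_{j\in\cF\setminus\cU}\cL_{ij}w_j+\sum_{j\in\cR}\cL_{ij}u_j.$$

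Consider
$$V_1=\sum_{i\in\cF}(g_iU_i+\rho Z_i).$$
By \dref{diss}, and by \dref{Udot} with $\mu=0$,
\begin{equation}\label{V1}
\begin{aligned}
\dot V_1\leq{}&c-\sum_{i\in\cF}\|z_i\|^2
+\sum_{i\in\cF\setminus\cU}\Big[-\tfrac12d_i^2E_i+c_0\|\sigma_i\|^2+g_i\sum_k\Psi_{\theta_i}(\sigma_{ik})\Big]\\
&+\sum_{i\in\cU}\Big[-\Big(\frac12-\frac{4g_i}{d_i}\Big)\|\phi_i\|^2-g_i\Big(\frac{d_i}3-1\Big)E_i+c_0\|\sigma_i\|^2\Big].
\end{aligned}
\end{equation}
Since $\psi_\theta(s)^2\geq s^6$, we have $c_0s^2+g_i\Psi_\theta(s)\leq\frac14\psi_\theta(s)^2+c$. Each bracket in the first line of \dref{V1} is therefore at most $-\frac14d_iE_i+c$. For $i\in\cU$, we have $d_i\to\infty$ and $\|\sigma_i\|^2\leq E_i$. Each bracket in the second line is therefore at most $-\frac16g_id_iE_i$ after some time $t_0$, where $t_0=0$ if $\cU$ is empty. By \dref{Ui}, there is $\beta_1>0$ with
$$\dot V_1\leq-\beta_1V_1+c\qquad\text{on }[t_0,T).$$

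Thus $V_1$ is bounded, and so are $z_i$, $d_i\|\sigma_i\|^2$, and $\zeta_i$. Since $d_i$ and $w_i$ are bounded on bounded intervals, $T=\infty$. If $\theta_i=0$ and $d_i\to\infty$, then $\sigma_i\to0$, and $\zeta_i\to0$ by \dref{minphase}. As $\eps_i^*>0$, this forces $\dot d_i=0$ for large $t$, a contradiction. Hence $d_i$, $w_i$, $\dot w_i$, and $u_i$ are bounded for all $i\in\cF\setminus\cU$.

{\it Step 3: the set $\cU$ is empty.} Suppose otherwise. For each agent $j\notin\cU$, we write $u_j=\bar u_j+\hat u_j$ with $\bar u_j$ bounded and $\hat u_j\in L^2$, as follows. If $j$ is a leader or $\theta_j=0$, take $\bar u_j=u_j$ and $\hat u_j=0$. If $\theta_j=1$, take $\bar u_j=w_j$ and $\hat u_j=-d_j\eta_j$. In the latter case, the boundedness of $\zeta_j$ gives
$$\|\eta_j\|^2\leq c\min\{1,\|\zeta_j\|\}=c\,\dot d_j,$$
and so $\hat u_j\in L^2$ because $d_j$ is bounded.

The principal submatrix of $\cL_1$ indexed by $\cU$ is invertible. We can therefore define signals $\omega_i$, $i\in\cU$, by
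\begin{equation}\label{omega}
\sum_{j\in\cU}\cL_{ij}\omega_j=-\sum_{j\notin\cU}\cL_{ij}\bar u_j,\qquad i\in\cU.
\end{equation}
By condition b), every leader with a nonzero coefficient in \dref{omega} has a Lipschitz input. Hence each $\omega_i$ is bounded and locally absolutely continuous. For $i\in\cU$, put
$$\tilde w_i=w_i-\omega_i,\qquad \tilde\phi_i=d_i\eta_i-\tilde w_i=\omega_i-u_i,\qquad
\tilde E_i=\|\eta_i\|^2+\|\tilde w_i/d_i\|^2,$$
and stack the $\tilde\phi_i$ into $\tilde\phi$. By Step 2, each $\tilde E_i$ is bounded.

We now estimate $\dot\omega_i$. The inputs of all agents are bounded by $c(1+\|\tilde\phi\|)$. By \dref{sig}, a bound of the same form holds for every $\dot\sigma_j$. For a follower with $\theta_j=0$,
$$\dot{\bar u}_{jk}=-\dot d_j\psi_0(\sigma_{jk})-d_j(1+3\sigma_{jk}^2)\dot\sigma_{jk}-w_{jk},$$
so $\|\dot{\bar u}_j\|\leq c(1+\|\tilde\phi\|)$. All other signals $\bar u_j$ that occur in \dref{omega} have bounded derivatives. With $\mu_i=-\omega_i-\dot\omega_i$, it follows that
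$$\dot{\tilde w}_i\in-\tilde w_i-d_i\Sgn(\sigma_i)+\mu_i,\qquad \|\mu_i\|\leq c(1+\|\tilde\phi\|).$$
Moreover, by \dref{sig} and \dref{omega}, equation \dref{form} holds with $\cS=\cU$, with $\tilde\phi_i$ in place of $\phi_i$, and with $r_i=\sum_{j\notin\cU}\cL_{ij}\hat u_j\in L^2$.

Consider the nonnegative function
$$V_2=\sum_{i\in\cU}\Big(g_i\sum_{k=1}^pU(\sigma_{ik},\tilde w_{ik},d_i)+\rho Z_i\Big).$$
From \dref{Udot}, \dref{diss}, and $\|\sigma_i\|^2\leq\tilde E_i$, we get
$$\dot V_2\leq-\sum_{i\in\cU}\Big[\Big(\frac12-\frac{4g_i}{d_i}\Big)\|\tilde\phi_i\|^2+\Big(\frac{g_id_i}3-c\Big)\tilde E_i\Big]
+c\|\tilde\phi\|\sum_{i\in\cU}\tilde E_i+R(t),$$
where $R=c_0\sum_{i\in\cU}(\|\delta_i\|^2+\|r_i\|^2)\in L^1$. Because the $\tilde E_i$ are bounded, there is a constant $c'$ such that
$$c\|\tilde\phi\|\sum_{i\in\cU}\tilde E_i\leq\tfrac14\|\tilde\phi\|^2+c^2\Big(\sum_{i\in\cU}\tilde E_i\Big)^2
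\leq\tfrac14\|\tilde\phi\|^2+c'\sum_{i\in\cU}\tilde E_i.$$
All gains indexed by $\cU$ tend to infinity. For large $t$, therefore,
$$\dot V_2\leq-\sum_{i\in\cU}\tilde E_i+R(t),$$
and each $\tilde E_i$ is integrable. Since $\theta_i=1$, we have $\|\sigma_i\|\leq\sum_k|\sigma_{ik}|\leq\|\eta_i\|^2\leq\tilde E_i$. Thus $\sigma_i\in L^1$, and $\zeta_i\in L^1$ by \dref{minphase}. But $\dot d_i\leq\|\zeta_i\|$, so $d_i$ is bounded. This contradicts $i\in\cU$.

{\it Step 4: conclusion.} All gains are bounded and nondecreasing, so they converge. All $w_i$ and $u_i$ are bounded, and hence $\zeta_i$, $w_i$, and $d_i$ are Lipschitz. On bounded sets, $\psi_0$ is Lipschitz and $\psi_1$ is H\"older continuous with exponent $1/2$. This gives the stated regularity of the bounded signals $u_i$. Finally, $\eps_i(t)$ is continuous and convergent, hence uniformly continuous, and so is $\dot d_i$. Barbalat's lemma gives $\dot d_i\to0$, which implies $\limsup\|\zeta_i\|\leq\eps_i^*$. \hfill$\blacksquare$

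{\bf Remark 2}. Several ingredients come from earlier work. For $\theta_i=1$, \dref{ctrl} is a variant of Levant's super-twisting algorithm \cite{levant}, which was given adaptive gains for a single plant in \cite{shtessel}. The function $U$ is modeled on the homogeneous Lyapunov functions of \cite{cruz}. The diagonal weights \dref{G} are used for adaptive protocols in \cite{liwen,lv}. Dead-zone adaptation, and the separation of agents with bounded and unbounded gains, are used in \cite{delta1,delta2}. The new point in Proposition 1 is the interconnection of the two modes over a directed graph with cycles. The signal $\omega_i$ that must be tracked exactly depends on the inputs of the followers that track it, so it has no a priori Lipschitz bound. Step 3 deals with this dependence.

\subsection{Controllers without Communication}

In view of \dref{b}, we assign the whole error tolerance to the followers that have a leader as a neighbor:
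\begin{equation}\label{choice}
\eps_i=\eps b_i,\qquad \theta_i=\begin{cases}0&\text{if }\eps b_i>0,\\1&\text{if }\eps b_i=0.\end{cases}
\end{equation}
The following is our main result.

{\bf Theorem 2}. Let $(A,B)$ be stabilizable and $\eps>0$. For every number of agents, all graphs and leader inputs satisfying Assumptions 1 and 2, and all initial states, the controller \dref{ctrl}, \dref{choice} has accuracy $\eps$. In particular,
$$\limsup_{t\to\infty}\ \mathrm{dist}\big(x_i(t),\,\mathrm{conv}\{x_j(t):j\in\cR\}\big)\leq\eps,\qquad i\in\cF.$$
The gains $d_i$ converge to finite values, the signals $w_i$ and $u_i$ are bounded, and each follower input is H\"older continuous with exponent $1/2$ on $[0,\infty)$.

{\bf Proof.} A follower with $b_i>0$ satisfies condition a) of Proposition 1. A follower with $b_i=0$ has no leader as a neighbor, so it satisfies b). The proposition gives global existence, the assertions on $d_i,w_i,u_i$, and $\limsup\|\zeta_i\|\leq\eps b_i$. By \dref{b}, Lemma 2 applies with $\eps^*=\eps b$. \hfill$\blacksquare$

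{\bf Remark 3}. The followers next to the leaders accept a small error and, in return, produce Lipschitz inputs. All other followers can then cancel their local disagreement asymptotically, so errors do not accumulate along the graph. The proof is unchanged if each positive $b_i$ is replaced by a positive lower bound. For weights in $\{0,1\}$, a follower thus needs to know only whether one of its neighbors is a leader. By Theorem 1 iii), the controller cannot be replaced by one of the locally Lipschitz form \dref{lip}.

With $\eps=0$, all followers use $\theta_i=1$, and $b_i$ is not needed.

{\bf Theorem 3}. Let $(A,B)$ be stabilizable, let Assumption 1 hold, and let the leaders' inputs be bounded and Lipschitz, with unknown constants. Under \dref{ctrl} with $\theta_i=1$ and $\eps_i=0$ for all $i$, the conclusions of Theorem 2 hold with $\eps=0$. Moreover,
$$u_f-(W\otimes I_p)u_l\to0,$$
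so each follower's input approaches the convex hull of the leaders' inputs.

{\bf Proof.} Every follower satisfies condition b) of Proposition 1. This gives the assertions on $d_i,w_i,u_i$, as well as $\zeta\to0$ and hence $\xi\to0$. The derivative
$$\dot\xi=(I_M\otimes A)\xi+(I_M\otimes B)\big(u_f-(W\otimes I_p)u_l\big)$$
is uniformly continuous, so it tends to zero by Barbalat's lemma. The last claim follows because $B$ has full column rank. \hfill$\blacksquare$

\subsection{Locally Lipschitz Controllers with One Communicated Scalar}

If neighbors can exchange one scalar, the sign function and the square root can be removed. Let $h_j\equiv0$ for $j\in\cR$, and let each follower run
\begin{equation}\label{smooth}
\begin{aligned}
u_i&=-d_i\psi_0(K\zeta_i),\\
\dot d_i&=\min\Big\{1,\Big[\|\zeta_i\|-\frac{\eps}{(1+|h_i|)^2}\Big]_+\Big\},\\
\dot h_i&=1-\sum_{j=1}^Na_{ij}(h_i-h_j),
\end{aligned}
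\end{equation}
with $d_i(0)\geq1$ and arbitrary $h_i(0)$. This controller is time invariant and locally Lipschitz.

{\bf Theorem 4}. Let $(A,B)$ be stabilizable and $\eps>0$. The controller \dref{smooth} has accuracy $\eps$ for all graphs and leader inputs satisfying Assumptions 1 and 2. The states $d_i$ and $h_i$ converge to finite values, and the follower inputs are bounded and Lipschitz.

{\bf Proof.} The vector $h=[h_1,\cdots,h_M]^T$ satisfies $\dot h=\mathbf 1-\cL_1h$. By Lemma 1, it tends to $h^*=\cL_1^{-1}\mathbf 1\geq0$. Proposition 1 applies with $\theta_i=0$, $w_i\equiv0$, and $\eps_i^*=\eps(1+h_i^*)^{-2}$. It remains to check the hypothesis of Lemma 2.

Let $\chi(s)=s/(1+s)$, which is concave on $[0,\infty)$, and put $h_j^*=0$ for $j\in\cR$. Since $\chi(0)=0$,
$$\big(\cL_1\chi(h^*)\big)_i=\sum_{j=1}^Na_{ij}\big(\chi(h_i^*)-\chi(h_j^*)\big)
\geq\chi'(h_i^*)\sum_{j=1}^Na_{ij}(h_i^*-h_j^*)=\frac1{(1+h_i^*)^2}.$$
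Multiplying by the nonnegative matrix $\eps\cL_1^{-1}$ gives $\cL_1^{-1}\eps^*\leq\eps\chi(h^*)\leq\eps\mathbf 1$. \hfill$\blacksquare$

\section{Output Feedback Containment Controllers}

Suppose now that each agent measures its own output $y_i$ and that $(A,C)$ is detectable. We adopt the observer structure of \cite[Section 5]{source}. Every agent, including the leaders, runs
\begin{equation}\label{obs}
\dot{\hat x}_i=A\hat x_i+Bu_i+L(C\hat x_i-y_i),
\end{equation}
with $A+LC$ Hurwitz, and sends $\hat x_i$ along its outgoing edges. Let $\hat\zeta_i=\sum_ja_{ij}(\hat x_i-\hat x_j)$.

{\bf Theorem 5}. With the observers \dref{obs}, Theorems 2, 3, and 4 remain valid under their respective assumptions when $\zeta_i$ is replaced by $\hat\zeta_i$ in the controllers.

{\bf Proof.} The errors $\tilde x_j=\hat x_j-x_j$ satisfy $\dot{\tilde x}_j=(A+LC)\tilde x_j$, so they decay exponentially regardless of the inputs. The signals $\hat\zeta_i$ satisfy \dref{net} with $\delta_i=LC\sum_j\cL_{ij}\tilde x_j$. Proposition 1 therefore applies to $\hat\zeta_i$. Since $\hat\zeta_i-\zeta_i\to0$, we again have $\limsup\|\zeta_i\|\leq\eps_i^*$. The remaining steps of the three proofs are unchanged. \hfill$\blacksquare$

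\section{Examples}

The following exact calculations show how a small local disagreement can coexist with a large containment error. Take $A=0$, $B=1$, one leader, and unit weights. If $\zeta_i=-\delta$ for all followers, then $\xi=-\delta h^*$, where $h^*=\cL_1^{-1}\mathbf 1$.

{\bf Example 1}. Let the followers form an undirected path $1,\cdots,M$, with the leader attached to follower 1. Then $h_k^*=k(2M-k+1)/2$. With $P=1$, the adaptive controller of \cite{source} reads
$$u_i=-d_i\zeta_i-d_i\,\mathrm{sat}(d_i\zeta_i/\kappa),\qquad \dot d_i=\tau_i(-\varphi_id_i+\zeta_i^2+|\zeta_i|),$$
where $\mathrm{sat}$ is the unit saturation. Take $\kappa=0.1$ and $\varphi_i=0.005$, as in the simulation of \cite{source}. For the constant leader input $0.42824$, the values $\zeta_i=-0.01$ and $d_i=2.02$ form an equilibrium for every $M$. The last follower then stays at distance $0.005M(M+1)$ from the leader, which is $50.5$ for $M=100$. Under the controller of Theorem 2 with $\eps=0.01$, the ultimate distance is at most $0.01$ for every $M$ and every bounded leader input.

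{\bf Example 2}. Label the leader $0$. Let follower $k$ have the neighbor $k-1$ and, if $k<M$, also the neighbor $M$. With $h_0^*=0$, the differences $\Delta_k=h_M^*-h_k^*$ satisfy $\Delta_M=0$ and $\Delta_{k-1}=2\Delta_k+1$. Hence $h_M^*=2^M-1$. For $M=20$, the guarantee $|\zeta_i|\leq0.01$ permits a containment error above $10^4$, although no follower has more than two neighbors. Theorems 2 and 4 with $\eps=0.01$ again give an ultimate error of at most $0.01$.

\section{Conclusion}

For stabilizable linear agents on fixed directed graphs in which every follower is reachable from a leader, the ultimate containment error can be prescribed independently of the network and of the bounds on the leaders' inputs. This is achieved with convergent gains and uniformly continuous inputs, either from each follower's total weight of links from leaders or from one communicated scalar. For bounded Lipschitz leader inputs, exact containment needs neither.

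The results assume exact measurements, and they give no network-independent bound on the transients or the limiting gains. In particular, persistent measurement noise can make a gain with zero threshold drift. It remains open whether, on graphs with unit weights, the one bit used in Theorem 2 can be dispensed with.

\end{document}
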